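# Combining CATE Learners in Randomized Trials Below the Cost of Validation

Claude

*Autonomous unpublished manuscript*

## Abstract

External data can make estimates of conditional average treatment effects (CATE) in a randomized trial more precise, but they can also make them worse. Karlsson et al. (2026) address this by stacking a learner that borrows with one that does not, and they bound the excess risk by $o_p(1)$. Aggregation theory improves this to order $1/k$ when $k$ trial observations are withheld from the component learners. We propose *balanced replacement*, which swaps the withheld observations into the training sample one at a time and averages the resulting fits. The average is never worse than the trial-only component, with no remainder and for any learner. When the components share a linear smoother as their second stage, it also matches their best convex combination up to $O(1/k^2)$. This holds in finite samples, for arbitrary external data and arbitrary bounded cross-fitted first stages. A validated variant retains the rate $1/k$ for all bounded learners. We prove that the rate $1/k$ is optimal in general, and that $1/k^2$ is optimal under our structural condition for $\sqrt n\le k\le cn$, where $n$ is the trial size.

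## 1 INTRODUCTION

A trial sized for an average effect gives noisy estimates of how that effect varies. Outcome models fitted with external data can remove part of the noise, and the known randomization keeps them from changing the target. The QR-learner of Karlsson et al. (2026) is built on this principle. A poor outcome model can still inflate the variance, so the analyst must decide how much to rely on it.

Karlsson et al. make this decision by cross-validating a weight $\lambda$ between the QR-learner and the trial-only DR-learner (Kennedy, 2023). Their Theorem 3 states that, for bounded learners and pseudo-outcomes,

$$R^*(\hat\lambda)\le R^*(\lambda^\star)+o_p(1)\le\min\{R^*_{DR},R^*_{QR}\}+o_p(1).$$

The best general rate we know of comes from aggregation. If the components use $m=n-k$ observations and the other $k$ serve for validation, the remainder is of order $1/k$ (Lan and Syrgkanis, 2024). For a low-dimensional CATE model, however, the estimation error of each component is itself of order $1/n$. Both guarantees then allow the combination to lose as much as borrowing could have gained.

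**Contributions** We use the $k$ spare observations to cancel the difference between the two learners, so that no weight has to be estimated. Write $R_m(\lambda)$ for the risk of the combination trained on $m$ observations, with $\lambda=0$ the trial-only learner. Our learner $\bar\tau_{DR}$ averages at most $k+1$ fits and always satisfies

$$R(\bar\tau_{DR})\le R_m(0).$$

With a shared linear second stage it satisfies

$$R(\bar\tau_{DR})\le\min_{\lambda\in[0,1]}\Big\{R_m(\lambda)+\frac{600\,\lambda^2L^2}{k^2}\Big\},\tag{1}$$

where $L/m$ bounds each observation's term in the difference between the learners. The first stages need not be stable or converge to anything. For fixed $L$, the remainder is $o(1/n)$ once $k\gg\sqrt n$.

We also treat nonlinear second stages, and we give a single procedure that has remainder $O(1/k)$ for all bounded learners and satisfies (1) in the linear case (Sections 4.1–4.3). Lower bounds over all estimators show that neither rate can be improved under its hypotheses (Section 4.4).

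## 2 RELATED WORKS

Several CATE learners borrow through the outcome model. Besides the QR-learner, Asiaee et al. (2023) calibrate external predictions to the trial and bound the CATE error through the error of the augmentation function. Jung and Yang (2026) blend trial and external regressions inside the pseudo-outcome. Their exact results use one split into nuisance, tuning and evaluation samples.

Our comparison point is the aggregation of fitted models (Tsybakov, 2003; Lecué and Rigollet, 2014), developed for the CATE by Lan and Syrgkanis (2024). That theory treats the candidates as fixed functions and does not use how they were trained. Luo and Barber (2024) show that the performance of an unrestricted algorithm is hard to test from limited data. Our first lower bound is in a similar spirit.

For means and average effects, the finite-sample cost of learning an adjustment is well studied (Wu and Gagnon-Bartsch, 2018; Lee and Ma, 2024; Zhao et al., 2024; Abadie et al., 2025; Mani et al., 2025). With finitely many fixed predictors it can be of order $n^{-2}$, which is smaller than our remainder. Those analyses use the explicit form of the estimator. Ours allows an arbitrary statistic, and adjustments learned from the same sample by an arbitrary algorithm.

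The construction draws on several earlier ideas. Averaging over subsamples comes from bagging (Breiman, 1996). Removing imbalance without fitting a coefficient is the aim of rerandomization (Morgan and Rubin, 2012) and online thinning (Dwivedi et al., 2019). An auxiliary variable that supplies feedback while preserving a distribution appears in thermostats (Hoover, 1985) and non-reversible samplers (Diaconis et al., 2000; Bierkens et al., 2019). Nishimura et al. (2020) give such a variable a Laplace law. In our setting the preserved distribution is that of the trial sample itself, which is unknown.

## 3 PROBLEM SETTING

**Notation** A trial observation $O=(X,A,Y)$ consists of covariates, a binary treatment and an outcome. The target is $\tau(x)=\mathbb E[Y^1-Y^0\mid X=x]$ in the trial population.

**Study design and data structure** The external data and all seeds used by the learners are independent of the trial, and we condition on them throughout. Nothing else is assumed about the external data.

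**Condition 1 (Randomized trial).** The observations $O_1,\dots,O_n$ are i.i.d., with $Y=Y^A$ and $(Y^0,Y^1)\perp A\mid X$. The propensity score $e(X)=\Pr(A=1\mid X)\in(0,1)$ is known.

Put $H=\{A-e(X)\}/[e(X)\{1-e(X)\}]$, so that $\mathbb E[H\mid X]=0$. For outcome models $\eta=\{h_1,h_0\}$, the randomization-aware pseudo-outcome is

$$\psi(O;\eta)=H\{Y-h_A(X)\}+h_1(X)-h_0(X)=H\{Y-\bar h(X)\},\tag{2}$$

where $\bar h=(1-e)h_1+eh_0$. The second equality follows by checking $A=0$ and $A=1$. For fixed $\eta$ we have $\mathbb E[\psi\mid X]=\tau(X)$.

**Learners and risk** Let $\hat\tau_{DR}$ and $\hat\tau_{QR}$ be measurable maps from ordered samples of size $m$ to functions of $x$. Despite the names, they are arbitrary unless we say otherwise. Define

$$\hat\tau_\lambda=(1-\lambda)\hat\tau_{DR}+\lambda\hat\tau_{QR},\qquad\Delta=\hat\tau_{QR}-\hat\tau_{DR}.$$

The risk $R(\hat\tau)=\mathbb E[\{\hat\tau(X)-\tau(X)\}^2]$ averages over the training sample, any randomness of our procedure, and a new $X$. We assume that $R_m(\lambda)=R(\hat\tau_\lambda)$ is finite. The oracle weight $\lambda^\star$ is a fixed minimizer of $R_m$ on $[0,1]$.

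## 4 COMBINING LEARNERS BY BALANCED REPLACEMENT

### 4.1 A Class of Randomization-aware Control Variates

For a sample $D=(O_1,\dots,O_m)$, we call $W$ a *control variate with bound $L>0$* if

$$W(D)=\frac1m\sum_{i=1}^m\zeta_i(D),\qquad\zeta_i=H_ic_i\in\mathbb R^d,\qquad\|\zeta_i\|_1\le L,\tag{3}$$

where $c_i$ is a known function of $X_i$ and of the other $m-1$ observations, including their outcomes. Randomization gives

$$\mathbb E[\zeta_i\mid O_j,\ j\ne i]=0.\tag{4}$$

**Lemma 1.** *Suppose that, for $j\in\{DR,QR\}$,*

$$\hat\tau_j(x)=f(x)+\sum_{i=1}^m w_i(x)\,\psi(O_i;\hat\eta_{j,i}).\tag{5}$$

*The shared offset $f$ may be any function of the sample, while the shared weight $w_i$ and the models $\hat\eta_{j,i}$ do not depend on $(A_i,Y_i)$. Let*

$$c_i(x)=m\,w_i(x)\{\bar h_{DR,i}(X_i)-\bar h_{QR,i}(X_i)\}.$$

*If $|H_ic_i(x)|\le L$ for all $i$, then $\Delta(x)$ is a scalar control variate with bound $L$.*

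This follows by subtracting the two learners and using (2).

Form (5) covers cross-fitted QR- and DR-learners with a least squares, ridge, kernel or nearest-neighbor second stage, provided the folds are formed without looking at treatments or outcomes. It also covers a shared smoother learned from other folds, such as an honest forest.

For least squares on bounded features $\phi$, averaged over equal folds, $m\,w_i(x)=\phi(x)^\top\hat\Sigma^{-1}\phi(X_i)$, where $\hat\Sigma$ is the Gram matrix of the fold containing $i$. Suppose a fold's fit is set to zero when an eigenvalue of $\hat\Sigma$ falls below a fixed threshold. Then bounded $H$ and bounded outcome models give an $L$ that does not depend on $m$.

### 4.2 The Balanced Replacement Algorithm

Let $n=m+k$ with $k\ge1$, and fix a control variate $W$ with bound $L$. Put $T=k/2$ and let $q(t)=30\,t^2(T-t)^2/T^5$, a probability density on $[0,T]$.

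1. Place $O_1,\dots,O_m$ in $m$ slots, forming the active sample $D_0$. The other $k$ observations wait in a queue. Cross-fitting folds are attached to slots.
2. Independently draw $p_0\in\mathbb R^d$ from the Laplace density $\mu(p)=2^{-d}e^{-\|p\|_1}$.
3. While the queue is nonempty, let $\dot p_t=W(D_t)/L$. Replace the observation in slot $i$ by the next one in the queue at rate
$$\frac1m\Big\{1+\frac{\operatorname{sign}(p_t)^\top\zeta_i(D_t)}{L}\Big\},$$
where the sign is taken coordinatewise. Once the queue is empty, keep $(D_t,p_t)$ fixed.
4. For a statistic $F$ of $m$ observations, return the *path average*
$$\bar F=\int_0^Tq(t)F(D_t)\,dt.$$

The rates lie in $[0,2/m]$. Step 3 can therefore be simulated exactly by proposing a uniformly chosen slot at rate 2 and accepting with probability equal to half the term in braces. The output is a convex combination of at most $k+1$ fits.

The vector $p_t$ accumulates past imbalance, and observations that add to it are removed sooner. Although this selection depends on the data, it leaves the distribution of the active sample unchanged (proof in Appendix A.1).

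**Lemma 2.** *Under Condition 1, for each fixed $t$, the following are independent: $D_t$, $p_t$, and the record of replacement times and slots up to time $t$. The sample $D_t$ consists of $m$ i.i.d. trial observations, and $p_t$ has density $\mu$. The replacement times form a unit-rate Poisson process stopped at its $k$th jump.*

Each fit is thus an ordinary fit in distribution. At the same time, the integral of $W(D_t)$ equals $L$ times an increment of $p_t$, so its time average is only of order $L/k$. These two facts give our main tool (proof in Appendix A.2).

**Theorem 1.** *Assume Condition 1, and let $F$ be any square-integrable real statistic of $m$ trial observations. Then $\mathbb E\bar F=\mathbb EF$, and $\mathbb E\ell(\bar F)\le\mathbb E\ell(F)$ for every convex $\ell$. Moreover, for every $z\in\mathbb R$ and $\gamma\in\mathbb R^d$,*

$$\mathbb E(\bar F-z)^2\le\mathbb E(F-\gamma^\top W-z)^2+\frac{600L^2\|\gamma\|_2^2}{k^2}.\tag{6}$$

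The algorithm never uses $\gamma$, so $\gamma$ may be the best coefficient for the unknown trial distribution. For $d=1$, minimizing (6) gives

$$\operatorname{Var}(\bar F)\le\operatorname{Var}(F)-\frac{\operatorname{Cov}(F,W)^2}{\operatorname{Var}(W)+600L^2/k^2}.$$

Any trial-only learner, including a T-learner or a causal forest, can therefore borrow by placing external predictions in $c_i$. Its bias is unchanged and its variance cannot increase.

### 4.3 Combining CATE Learners

For each query point $x$, choose a control variate $W(x)$ with bound $L$. Let $\bar\tau_{DR}(x)$ be the resulting path average of $\hat\tau_{DR}(x)$. If $W$ does not depend on $x$, one path serves all query points.

For a function $\gamma$ with $\|\gamma(x)\|_2\le1$, define

$$\nu^2=\mathbb E\big[\{\Delta(X)-\gamma(X)^\top W(X)\}^2\big].$$

This measures the part of the difference between the learners that the control variate does not explain.

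When $\nu$ may be large, we can validate the unexplained part. Fix $\gamma$ and let $\tilde\tau_\lambda$ be the path average of $\hat\tau_\lambda-\lambda\gamma^\top W$. Using $k$ further observations, so that $n=m+2k$, let $\hat\lambda$ be the smallest minimizer on $[0,1]$ of $\sum_i\{H_iY_i-\tilde\tau_\lambda(X_i)\}^2$. The next theorem is proved in Appendix A.3.

**Theorem 2.** *Assume Condition 1.*

*(a) For every $\lambda\in[0,1]$ and every $\gamma$ as above,*

$$R(\bar\tau_{DR})\le\big\{\sqrt{R_m(\lambda)}+\lambda\nu\big\}^2+\frac{600\lambda^2L^2}{k^2}.$$

*In particular, $R(\bar\tau_{DR})\le R_m(0)$.*

*(b) Suppose that $|HY|$, $|\hat\tau_{DR}|$ and $|\hat\tau_{QR}|$ are at most $B$. Let $R_\circ$ be the right side of (1). Then*

$$R(\tilde\tau_{\hat\lambda})\le R_\circ+\min\Big\{\frac{4(2B+L)^2}{k+1},\ 2\nu\sqrt{R_\circ}+\nu^2\Big\}.$$

Part (b) requires only the boundedness assumptions of Theorem 3 in Karlsson et al. (2026), since $W=0$ is always allowed. For fixed $L$, its remainder is at most of order $1/k$, and it decreases to order $1/k^2$ as $\nu$ vanishes.

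Taking $W(x)=\Delta(x)$ and $\gamma=1$ gives $\nu=0$ and $\tilde\tau_{\hat\lambda}=\bar\tau_{DR}$, which proves the following.

**Corollary 1.** *Under Condition 1 and the assumptions of Lemma 1 at every $x$, inequality (1) holds. Consequently,*

$$R(\bar\tau_{DR})\le R_m(\lambda^\star)+\frac{600L^2}{k^2}\le\min\{R_m(0),R_m(1)\}+\frac{600L^2}{k^2}.$$

The outcomes may be unbounded here, and the CATE model may be misspecified. The rate $1/n$ is also beaten when the second stage is only approximately linear (proof in Appendix A.4).

**Corollary 2.** *Assume Condition 1. Let both learners average the same second stage over a fixed number of equal cross-fitting folds, and let $H$, $Y$ and the fitted outcome models be bounded. Suppose that, on $s$ i.i.d. pairs $(X_i,\psi_i)$ formed from any such outcome model, the second stage returns $\hat g$ with*

$$\mathbb E\Big[\Big\{\hat g(X)-\tau(X)-\frac1s\sum_{i=1}^s\gamma(X)^\top\phi(X_i)\big(\psi_i-\tau(X_i)\big)\Big\}^2\Big]\le\frac C{s^2}.$$

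*Here $\phi$ is known and bounded, while $\gamma$ is bounded and may be unknown. Take $c_i=\phi(X_i)\{\bar h_{DR,i}(X_i)-\bar h_{QR,i}(X_i)\}$. Then, for $k\le n/2$,*

$$R(\bar\tau_{DR})\le R_m(\lambda^\star)+O(k^{-2}+n^{-3/2}).$$

**Remark 1.** Comparing with components trained on all $n$ observations requires information about their learning curves. Suppose $R_{n-k}(\lambda)\le R_n(\lambda)+Ck/n^2$ for all $\lambda$ and $k\le n/2$, as for curves of the form $a+b/n$. With $L$ fixed and $k=\lceil n^{2/3}\rceil$, either corollary gives

$$R(\bar\tau_{DR})\le\min_\lambda R_n(\lambda)+O(n^{-4/3}).$$

### 4.4 Limits on Combining Learners

A sharper analysis of cross-validated stacking could not give these rates. Consider a 1:1 trial with $Y\equiv1$ and a sample mean as the second stage. Suppose the trial-only outcome models equal 1, while misaligned external data pull the QR outcome models to 0. Then $\hat\tau_{DR}=0=\tau$, and $\hat\tau_{QR}$ is the sample mean of $H$.

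With a fixed number of equal validation folds, the weight of Karlsson et al. is the projection onto $[0,1]$ of

$$\sum_l\bar H_l\bar H_{-l}\Big/\sum_l\bar H_{-l}^2,$$

where $\bar H_l$ and $\bar H_{-l}$ are the means inside and outside fold $l$. By the central limit theorem, the probability that every $\sqrt n\bar H_l$ lies in $[1,2]$ has a positive limit. On that event the weight is at least $1/2$ and the combined estimate is at least $1/(2\sqrt n)$. Its risk is therefore at least of order $1/n$, whereas $\bar\tau_{DR}$ has risk zero.

The next result applies to all estimators, including those that know the component algorithms (proof in Appendix A.5).

**Theorem 3.** *Let $n=m+k$ with $m\ge1$ and $k\ge0$. In each case below there are two learners bounded by 1 and a finite family $\mathcal P$ of 1:1 trial distributions with $|Y|\le2$, such that every estimator $\hat\tau$ based on $n$ observations satisfies*

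$$\max_{P\in\mathcal P}\big[R(\hat\tau)-\min\{R_m(0),R_m(1)\}\big]\ge r.$$

*(a) For every $k$, one can take $r=1/\{484(k+1)\}$.*

*(b) If $\max\{k,\sqrt n\}\le n/2501$, one can take $r=10^{-7}/\max\{k^2,n\}$, with learners of the form (5) whose difference is a scalar control variate with bound 1.*

By (a), boundedness alone cannot improve on $1/k$. With $k=0$, it does not even give a remainder that vanishes uniformly over distributions. By (b), the rate in Corollary 1 is minimax optimal for $\sqrt n\le k\le n/2501$. Under its assumptions, with $L$ fixed, a uniform remainder $o(1/n)$ is attainable if and only if $k/\sqrt n\to\infty$.

## 5 DISCUSSION

Validation compares two learners through noisy outcomes. When their difference comes from treatment imbalance, the known randomization allows that difference to be averaged away while each fit keeps its usual distribution. This gives exact protection relative to the trial-only component and squares the rate at which the better component is matched.

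The results have limitations. As in hold-out aggregation, the benchmark uses fewer than $n$ observations, which Theorem 3 shows to be necessary in general. The bounds concern expected risk and a fixed oracle weight. Treatments must be assigned independently, and Lemma 1 excludes folds stratified by treatment, which Karlsson et al. use. The lower bounds rely on artificial learners, so faster rates remain possible for particular algorithms. Finally, the constant 600 is not optimized and we report no experiments, so performance in small trials remains to be studied.

## A PROOFS AND DERIVATIONS

### A.1 Proof of Lemma 2

Fix a record with $r\le k$ replacements, at times $t_1<\dots<t_r\le t$ and in slots $j_1,\dots,j_r$. Put $t^*=t$ if $r<k$ and $t^*=t_k$ if $r=k$. The record determines which observations make up the successive active samples $D^0,\dots,D^r$. It also determines the index $i_l$ of the observation removed at step $l$.

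Before time $t^*$, the total replacement rate is, for almost every $u$,

$$1+\operatorname{sign}(p_u)^\top\dot p_u=1+\frac d{du}\|p_u\|_1.$$

Given the data, the joint density of $p_0$ and the record is therefore

$$\mu(p_0)\,e^{-t^*-\|p_t\|_1+\|p_0\|_1}\,m^{-r}\prod_{l=1}^rG_l=\mu(p_t)\,e^{-t^*}m^{-r}\prod_{l=1}^rG_l,$$

where

$$G_l=1+\operatorname{sign}(p_{t_l})^\top\zeta_{j_l}(D^{l-1})/L.$$

For fixed data and record, $p_0\mapsto p=p_t$ is a translation, so we may use $p$ as the variable of integration. Then

$$p_{t_l}=p-\frac1L\int_{t_l}^{t^*}W(D_u)\,du$$

depends on the data only through $D^l,\dots,D^r$. None of these samples contains $O_{i_1},\dots,O_{i_l}$. Hence $G_l$ does not involve $O_{i_1},\dots,O_{i_{l-1}}$, and it involves $O_{i_l}$ only through $\zeta_{j_l}(D^{l-1})$.

Integrate out $O_{i_1}$. It appears only in $G_1$, whose integral is 1 by (4). Next integrate out $O_{i_2}$, which now appears only in $G_2$. Continue through $O_{i_r}$, and then integrate out the observations still in the queue.

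What remains is the density $\mu(p)e^{-t^*}m^{-r}$, multiplied by the i.i.d. law of $D^r=D_t$. The factor $e^{-t^*}m^{-r}$ is the density of a unit-rate Poisson process with uniform slot labels, stopped at its $k$th jump. This factorization proves all the claims. ∎

### A.2 Proof of Theorem 1

By Lemma 2, $F(D_t)$ has the law of $F$ for every $t$. The first two claims follow from Fubini's theorem and Jensen's inequality.

Let $I_t$ indicate that the queue is nonempty at time $t$, and write $W_t=W(D_t)$. Then $L\dot p_t=I_tW_t$. Since $q(0)=q(T)=0$, integration by parts gives, on every path,

$$\int_0^T\{q(t)I_tW_t+Lq'(t)p_t\}\,dt=0.$$

Put $\alpha=\int_0^Tq(t)\,\mathbb EI_t\,dt$. It follows that

$$\bar F-z=\int_0^Tq(t)\Big[F(D_t)-z-\frac{I_t}\alpha\gamma^\top W_t-\frac{Lq'(t)}{\alpha q(t)}\gamma^\top p_t\Big]dt.$$

Apply Jensen's inequality in $t$ and take expectations. By Lemma 2, the variables $D_t$, $I_t$ and $p_t$ are independent, and $p_t$ has mean zero and covariance twice the identity. When $t$ is drawn from $q$, the factor $I_t/\alpha$ has mean 1 and variance $(1-\alpha)/\alpha$. Therefore

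$$\mathbb E(\bar F-z)^2\le\mathbb E(F-z-\gamma^\top W)^2+\frac{1-\alpha}\alpha\,\mathbb E(\gamma^\top W)^2+\frac{2L^2\|\gamma\|_2^2}{\alpha^2}\int_0^T\frac{q'(t)^2}{q(t)}\,dt.$$

We have $|\gamma^\top W|\le L\|\gamma\|_2$, and the last integral equals

$$\frac{120}{T^5}\int_0^T(T-2t)^2\,dt=\frac{40}{T^2}=\frac{160}{k^2}.$$

By Lemma 2, $1-\mathbb EI_t=\Pr\{\mathrm{Poisson}(t)\ge k\}$. The density $q$ has mean $k/4$, so Markov's inequality gives $1-\alpha\le1/4$. The Poisson Chernoff bound at $t\le k/2$ also gives $1-\alpha\le(\mathrm e/4)^{k/2}\le15/k^2$. The two remainder terms thus sum to at most

$$\Big(\frac43\cdot15+\frac{16}9\cdot320\Big)\frac{L^2\|\gamma\|_2^2}{k^2}\le\frac{600L^2\|\gamma\|_2^2}{k^2}.\qquad∎$$

### A.3 Proof of Theorem 2

**Part (a).** At each $x$, apply (6) with $F=\hat\tau_{DR}(x)$, $z=\tau(x)$ and coefficient $-\lambda\gamma(x)$. Integrating over $x$ gives

$$R(\bar\tau_{DR})\le R(\hat\tau_{DR}+\lambda\gamma^\top W)+600\lambda^2L^2/k^2.$$

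Since $\hat\tau_{DR}+\lambda\gamma^\top W=\hat\tau_\lambda-\lambda(\Delta-\gamma^\top W)$, Minkowski's inequality completes the proof.

**Part (b).** Apply (6) with $F=\hat\tau_\lambda(x)-\lambda\gamma(x)^\top W(x)$ and coefficient $-\lambda\gamma(x)$. This gives

$$R(\tilde\tau_\lambda)\le R_m(\lambda)+600\lambda^2L^2/k^2.$$

Fix the $\lambda$ that minimizes the right side, so that $R(\tilde\tau_\lambda)\le R_\circ$.

The difference $\tilde\tau_1-\tilde\tau_0$ is the path average of $\Delta-\gamma^\top W$, so its mean square is at most $\nu^2$ by Theorem 1. As $|\hat\lambda-\lambda|\le1$, Minkowski's inequality gives $R(\tilde\tau_{\hat\lambda})\le(\sqrt{R_\circ}+\nu)^2$.

The other bound is a standard leave-one-out stability argument; see Koren and Levy (2015). Condition on $\tilde\tau_0$ and $\tilde\tau_1$, and add an independent $(k+1)$th validation observation. Define

$$\ell_i(a)=\{H_iY_i-\tilde\tau_a(X_i)\}^2,\qquad\delta_i=\tilde\tau_1(X_i)-\tilde\tau_0(X_i),\qquad S=\sum_{i=1}^{k+1}\delta_i^2.$$

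All residuals are bounded by $B'=2B+L$. Let $a_+$ minimize $\sum_j\ell_j$ on $[0,1]$, and let $a_i$ be the smallest minimizer when term $i$ is omitted. The optimality of $a_+$ and then of $a_i$ gives

$$S(a_i-a_+)^2\le\sum_j\{\ell_j(a_i)-\ell_j(a_+)\}\le\ell_i(a_i)-\ell_i(a_+)\le2B'|\delta_i|\,|a_i-a_+|.$$

If $S>0$, it follows that $\ell_i(a_i)-\ell_i(a_+)\le4B'^2\delta_i^2/S$. If $S=0$, this difference vanishes. In both cases,

$$\sum_i\ell_i(a_i)\le\sum_i\ell_i(\lambda)+4B'^2.$$

Take expectations and divide by $k+1$. Since $\mathbb E[HY\mid X]=\tau(X)$, the expected loss on an independent observation equals the risk plus a constant. Exchangeability then gives $R(\tilde\tau_{\hat\lambda})\le R_\circ+4B'^2/(k+1)$. ∎

### A.4 Proof of Corollary 2

Given the other folds, the pairs $(X_i,\psi_i)$ in a fold are i.i.d., with bounded $\psi_i$ of conditional mean $\tau(X_i)$. The assumed expansion therefore applies to each learner on each fold. Its linear term has mean square $O(1/m)$, so $R_m(\lambda)=O(1/m)$ uniformly in $\lambda$.

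Subtract the two expansions and average over folds. By (2), the linear terms combine to $\gamma^\top W$, and hence $\nu=O(1/m)$. Rescaling $\phi$ and $L$ by a common constant leaves the algorithm unchanged and lets us assume $\|\gamma(x)\|_2\le1$. Theorem 2(a) at $\lambda^\star$, together with $m\ge n/2$, gives the result. ∎

### A.5 Proof of Theorem 3

Both parts hide the identity of the better learner in a product of signs, which the sample reveals gradually.

**Construction.** Fix $\rho\in(0,1/2]$. Put $\theta=(1-\rho)^{m-1}$ and $Q=\lfloor1/\theta\rfloor$, so that $1/2\le Q\theta\le1$. The covariate $X=(X^0,X^1)$ consists of two independent subsets of $[Q]=\{1,\dots,Q\}$. Each contains every index independently with probability $\rho$.

The family is indexed by $\sigma\in\{-1,1\}^Q$. Write $\sigma_C=\prod_{u\in C}\sigma_u$ and $J=\sigma_{[Q]}$. Given a CATE $\tau$ with $|\tau|\le1$, specified below, let

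$$Y=Z+\xi\,g\big(X^A,(\sigma_u)_{u\in X^A}\big).$$

Here $Z\in\{-1,1\}$ has conditional mean $A\tau(X)$, $\xi$ is an independent fair sign, and $g$ is a known injection into $(0,1)$. This law has CATE $\tau$. Observing $Y$ amounts to observing $Z$, $\xi$ and the signs indexed by $X^A$.

Let $U_s$ be the set of indices not revealed by the first $s$ observations. Each index belongs to $U_s$ independently with probability $(1-\rho)^s$. Thus

$$\beta:=(1-\rho)\Pr(|U_{m-1}|=1)=(1-\rho)Q\theta(1-\theta)^{Q-1}\ge\frac1{4\mathrm e}\ge\frac1{11},\tag{7}$$

$$\mathbb E|U_m\setminus U_n|\le Q\theta k\rho\le k\rho.\tag{8}$$

We give $\sigma$ the uniform prior and bound the maximum excess risk below by its prior average.

**Part (a).** Let $\tau(x)=\sigma_{x^1}$. For a treated unit, $Z$ is determined by the revealed signs. For a control, it is pure noise. The unrevealed signs therefore remain uniform under the posterior, and the Bayes estimator from $s$ observations is

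$$F_s(x)=\sigma_{x^1}\mathbf 1\{x^1\cap U_s=\emptyset\}.$$

Its risk is $r_s=\Pr(X^1\cap U_s\ne\emptyset)$ for every $\sigma$. By (8), $r_m-r_n\le k\rho^2$.

Define

$$V(x)=\mathbf 1\{|U_m|=1,\ U_m\subseteq x^1\}\,\sigma_{[Q]\setminus x^1},$$

which involves only revealed signs. Take $F_m+V$ and $F_m-V$ as the two learners. Where $V\ne0$, we have $F_m=0$ and $\tau=JV$. Both learners are therefore bounded by 1, and $F_m+JV$ has risk

$$r_m-\rho\Pr(|U_m|=1)\le r_m-\rho\beta.$$

Every estimator has prior-average risk at least $r_n$. By (7), its average excess risk is at least $\rho/11-k\rho^2$. Choosing $\rho=1/\{22(k+1)\}$ proves (a).

**Part (b).** Set

$$b=\frac1{100\max\{k,\sqrt n\}},\qquad\rho=\frac b{25},\qquad\tau\equiv bJ.$$

The assumption on $k$ and $n$ gives $m\rho\ge1$. The statistic $F=bJ\,\mathbf 1\{U_m=\emptyset\}$ is computable from $m$ observations.

If the $m-1$ observations other than $i$ leave exactly one index $u$ unrevealed, put

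$$\zeta_i=\mathbf 1\{u\in X_i^{1-A_i}\}-\mathbf 1\{u\in X_i^{A_i}\}=\frac{H_i}2\big(\mathbf 1\{u\in X_i^0\}-\mathbf 1\{u\in X_i^1\}\big).$$

Otherwise put $\zeta_i=0$. Then $\zeta_i=H_ic_i$ defines a control variate $W$ with bound 1. Take $F\pm W/2$ as the two learners. They are bounded by 1 and have the form (5), with $w_i=1/m$, outcome models $\mp c_i/2$, and offset $F-m^{-1}\sum_iH_iY_i$.

*Risk of the better learner.* The sets $X_i^{A_i}$ and $X_i^{1-A_i}$ are independent, so

$$\mathbb E[\mathbf 1\{U_m\ne\emptyset\}\zeta_i]=\Pr(|U_{m-1}|=1)(1-\rho)\rho=\rho\beta.$$

Write $mW=N_+-N_-$, where $N_\pm$ counts the terms equal to $\pm1$.

- The count $N_+$ vanishes unless $U_m$ is a singleton $\{u\}$. In that case it is at most the number of $i$ with $u\in X_i^{1-A_i}$, which is conditionally binomial with mean $m\rho$.
- The count $N_-$ is at most the number of indices revealed exactly once, which is binomial with mean $Qm\rho\theta\le m\rho$.

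Hence $\mathbb EW^2\le2(m^2\rho^2+m\rho)/m^2\le4\rho^2$. The learner $F+JW/2$ therefore has risk

$$\mathbb E\big(b\,\mathbf 1\{U_m\ne\emptyset\}-W/2\big)^2\le b^2\Pr(U_m\ne\emptyset)-\frac{b\rho}{11}+\rho^2.\tag{9}$$

*Risk of any estimator.* Condition on all $n$ covariates, treatments and revealed signs. On the event $U_n\ne\emptyset$, the sign $J$ is still uniform. The remaining information about it consists of at most $n$ signs $Z_i$ that are independent given $J$, each with mean $bJ$.

The law of each such sign has Kullback–Leibler divergence at most $b^2$ from that of a fair sign. Their mutual information with $J$ is thus at most $nb^2$. By Pinsker's inequality, the posterior mean of $J$ has conditional mean square at most $2nb^2$. Using (8), the Bayes risk is at least

$$b^2\{\Pr(U_n\ne\emptyset)-2nb^2\}\ge b^2\Pr(U_m\ne\emptyset)-k\rho b^2-2nb^4.\tag{10}$$

Subtract (9) from (10), and use $kb\le10^{-2}$ and $nb^2\le10^{-4}$. The average excess risk is at least

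$$b^2\Big(\frac1{275}-\frac1{625}-\frac1{2500}-\frac1{5000}\Big)\ge\frac{b^2}{1000}=\frac{10^{-7}}{\max\{k^2,n\}}.\qquad∎$$
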